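\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}
\title{With three actions, extended Kalman filter fictitious play can become certain of an action that is never played}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In extended Kalman filter (EKF) fictitious play, agents predict their opponents' strategies with a nonlinear filter and choose best responses. Its original analysis treats players with two actions, where every observation moves the belief towards the observed action. We show that with three or more actions the belief can become almost unrelated to the observations. Suppose the estimated propensities are widely separated and the opponent avoids very long runs of one action. Then, with high probability, the filter becomes nearly certain of every action in turn, forever, in a fixed cyclic order that includes actions which are never played.

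We use this to construct three identical-interest games. In a $2\times3$ game with a suitable prior, and in a $2\times3\times2$ game with uniform priors, the players start at the unique optimum. With probability arbitrarily close to one, they end in an equilibrium with arbitrarily small reward. In a $2\times3$ game with ties, which are broken at random, an iteratively strictly dominated action is played with upper density one with positive probability. The results hold at temperature one for every constant process variance, when the observation variance is redrawn in each round from any bounded density supported on a compact subset of $(0,\infty)$.
\end{abstract}

\section{Introduction}
When a team of agents shares an objective, the search for a good joint decision can be treated as learning in an identical-interest game. Fictitious play is the standard method, and its beliefs approach equilibrium in these games \cite{ms}. It can, however, need exponential time \cite{ppsc}. For follow-the-regularised-leader, doubly exponential lower bounds in potential games are now known \cite{apps}.

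One way to react faster is to treat an opponent's strategy as a moving hidden state. Smyrnakis and Leslie \cite{sl} track this state with a particle filter, and Smyrnakis \cite{s13} replaces the particle filter by an extended Kalman filter. The theory in \cite{s13} is stated for two actions per player. It shows that the estimated propensity of the observed action rises while the other falls (Proposition 1 there). From this it argues that strict equilibria are absorbing (Proposition 3) and that play converges in potential games (Theorem 2). The experiments also use three and four actions, and report higher rewards than classic fictitious play. The method was later applied to robot teams \cite{sv}. It is therefore natural to ask whether the theory extends beyond two actions.

We show that it does not. With $k\ge3$ actions the filter has a regime in which it behaves like a queue. It is nearly certain of the action at the front. When that action has been contradicted for long enough, it goes to the back and the next action takes its place, regardless of which actions did the contradicting. Under the noise model of Assumption~\ref{as}, we prove the following.
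\begin{itemize}
\item From widely separated propensities, and against an opponent who avoids very long runs, the rotation continues forever with high probability (Theorem~\ref{th1}).
\item In a $2\times3$ game with a suitable prior, the players play the optimal strict equilibrium for a long time and then, with high probability, leave it permanently for an arbitrarily poor one (Theorem~\ref{th2}). This is impossible in $2\times2$ games.
\item The same loss occurs from uniform priors in a $2\times3\times2$ game in which classic fictitious play converges to the optimum (Theorem~\ref{th3}).
\item In a $2\times3$ game with random tie-breaking, play fails with positive probability to settle in the set of equilibria, because an iteratively strictly dominated action keeps returning (Theorem~\ref{th4}).
\end{itemize}
Unlike the lower bounds of \cite{ppsc,apps}, these failures are not removed by waiting longer. They also persist for every choice of the two variance parameters.

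Several ingredients are familiar. An EKF can fail to converge from a bad initial estimate \cite{krener}, and its linearised update can overshoot \cite{kent}. Its covariance grows while observations carry little information, which is known as windup \cite{aw}. To our knowledge, the cyclic order and its consequences for games are new. For comparison, strict equilibria are absorbing for classic two-player fictitious play \cite{fl}, and the adaptive learning processes of Milgrom and Roberts \cite{mr} eventually avoid iteratively strictly dominated actions in finite games. Dominated actions are known to survive under some evolutionary dynamics \cite{hs}, for a different reason.

Section~\ref{back} describes the algorithm and Section~\ref{queues} defines queues. Section~\ref{results} contains the results and Section~\ref{concl} discusses their limits. The estimates for a single filter are proved in the appendices.

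\section{Background}\label{back}
\subsection{Game theory definitions}
In an identical-interest game each player $i$ chooses $s^i$ from a finite set, and all players receive the same reward $u(s)$. Such a game is a potential game, so it has a better reply path in the sense of \cite{s13}. A joint action is a strict Nash equilibrium if every unilateral deviation lowers the reward. In each round every player holds a separate belief about each opponent and plays a best response to the product of these beliefs. In classic fictitious play the beliefs are the normalised action counts, which we start from equal positive weights.

\subsection{Fictitious play and EKF}
Consider the filter that one player keeps for an opponent with $k$ actions. Let $m_t\in\mathbb R^k$ and $P_t$ be the predicted mean and covariance of the opponent's propensities in round $t\ge1$. The belief and its Jacobian are
\[
\sigma_t[l]=\frac{e^{m_t[l]}}{\sum_j e^{m_t[j]}},\qquad H_t=\operatorname{diag}(\sigma_t)-\sigma_t\sigma_t^T .
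\]
We use temperature one, the value at which the Jacobian printed in \cite{s13} is the derivative of the belief. The process covariance is $qI$ with $q>0$, and the observation covariance is $r_tI$. Let $e_1,\dots,e_k$ be the standard basis. After action $z_t$ is observed,
\begin{equation}\label{ekf}
\begin{aligned}
m_{t+1}&=m_t+P_tH_t(H_tP_tH_t+r_tI)^{-1}(e_{z_t}-\sigma_t),\\
P_{t+1}&=P_t-P_tH_t(H_tP_tH_t+r_tI)^{-1}H_tP_t+qI .
\end{aligned}
\end{equation}
The prior covariance is $I$, so $P_1=(1+q)I$ and $qI\preceq P_t\preceq(1+qt)I$. We call the prior \emph{uniform} if $m_1=0$. This is the prior $N(0,I)$ of \cite{s13}.

To break symmetries, \cite{s13} takes $r_t=r+\epsilon_t$ with small Gaussian noise $\epsilon_t$. A variance has to be positive, and we use the following version.

\begin{assum}\label{as}
Each $r_t$ is independent of all earlier rounds and of the actions of round $t$. Its law is fixed, has a bounded density, and is supported in an interval $[r_-,r_+]\subset(0,\infty)$.
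\end{assum}

For example, $\epsilon_t$ may be a Gaussian of any positive variance conditioned on $|\epsilon_t|\le r/2$. The draws of different filters in the same round may be independent or shared. Assumption~\ref{as} is in force throughout. We write $c_t=1/r_t\in[c_-,c_+]$. The positive constants $C,\kappa$, and those in $O(\cdot)$ and $\asymp$, depend only on $k$, $q$ and the law of $r_t$, and may change from line to line.

For $k=2$, put $a=\sigma_t[1]\sigma_t[2]$ and $b=(1,-1)P_t(1,-1)^T\ge2q$. By \eqref{ekf}, the log-odds of the observed action increase by
\begin{equation}\label{two}
\frac{2ab\,(1-\sigma_t[z_t])}{2a^2b+r_t}\ \ge\ \kappa\,\sigma_t[z_t]\,(1-\sigma_t[z_t])^2 .
\end{equation}
This is the monotonicity on which \cite{s13} relies. It implies that the belief in an action that is never played decreases to zero. It also implies that a strict equilibrium of a $2\times2$ game, once played, is played forever.

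\section{The filter as a queue}\label{queues}
Let $k\ge3$, put $G=\log\big(4k(e^{2qc_+}+1)\big)$, and let $L_0$ be a sufficiently large constant.

\begin{defn}
Let $(a_1,\dots,a_k)$ be an ordering of the actions and put $g_i=m_\tau[a_i]-m_\tau[a_{i+1}]$. The filter is a \emph{queue} at round $\tau$, with this order and with \emph{depth} $L=g_1$, if
\[
L\ge L_0,\qquad g_i\ge G+2i\ \ (2\le i<k),\qquad \sum_i g_i\le10L,\qquad \tau\le e^{L/200}.
\]
We call $a_1$ its \emph{leader}.
\end{defn}

Informally, the mechanism is as follows. In a queue the Jacobian is tiny, so the covariance grows like $qtI$. When the leader is contradicted, every other propensity is pushed up in proportion to its current probability. The observed action gains only an extra factor of two, so $a_2$ rises fastest whatever is observed. Its rise accelerates, and usually ends with one very large step in the direction $e_{a_2}-e_{a_1}$. That step puts $a_2$ far above all other actions and $a_1$ far below them. The result is a deeper queue, rotated by one place.

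\section{Theoretical results}\label{results}
The opponent may choose its actions using the whole history. A \emph{run} is a sequence of consecutive rounds with the same action. The round $\tau$ may be a stopping time. When a statement assumes a queue at $\tau$, its probabilities are conditional on the history at $\tau$.

\begin{prop}\label{p1}
Suppose the filter is a queue with order $(1,\dots,k)$ and depth $L$ at round $\tau$, and that no run of action $1$ within $[\tau,e^L]$ is longer than $e^{L/100}$. There is a stopping time $\tau'>e^{L/3}$ such that $\sigma_t[1]\ge1-e^{-L/4}$ for $\tau\le t<\tau'$. For each $\lambda\ge6$, with probability at least $1-C\lambda/\log L$, the filter at $\tau'$ is a queue with order $(2,\dots,k,1)$ and depth at least $e^\lambda L$.
\end{prop}

\begin{prop}\label{p2}
Suppose the filter is a queue with leader $j$ and depth $L$ at round $\tau$. Let $t\ge\tau$, and suppose the opponent plays $j$ in every round $i$ with $e^{L/3}\le i<t$. Then $\sigma_t[j]\ge1-e^{-L/4}$, whatever is played before round $e^{L/3}$.
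\end{prop}

The next two propositions show that a single change of action creates a queue from the uniform prior.

\begin{prop}\label{p3}
Let $k\in\{2,3\}$, let the prior be uniform, and let the opponent always play $1$. Then the other actions have a common probability $\pi_t$, which is strictly decreasing and at least $1/(Ct)$. Almost surely $t\pi_t\to\alpha_k$, where $\alpha_k>0$ is a constant.
\end{prop}

\begin{prop}\label{p4}
Let $k=3$, let the prior be uniform, and let $\tau\ge n$ be a finite stopping time. Suppose the opponent plays $1$ before $\tau$ and plays $2$ throughout $[\tau,\tau+\log\tau]$. There is a stopping time $\tau'$ for which the following holds with probability tending to one as $n\to\infty$, uniformly in $\tau$. We have $\tau<\tau'\le\tau+\log\tau$, the filter at $\tau'$ is a queue with order $(2,3,1)$, and $\sigma_t[3]\le1/3$ for all $t<\tau'$.
\end{prop}

The proofs are in Appendices~\ref{ap1}--\ref{ap4}. Sometimes a hypothesis on the opponent's actions holds only with probability $1-p$. We then apply the result to an opponent who copies the real one until the hypothesis would be violated, and obeys the hypothesis afterwards. This adds at most $p$ to the probability of failure.

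\begin{theor}\label{th1}
Let $k\ge3$ and suppose the filter is a queue with order $(1,\dots,k)$ and depth $L$ at round $\tau$.

(a) Suppose that, for every $t$, no run within $[\tau,t]$ is longer than $\max(e^{L/100},t^{1/100})$. With probability at least $1-C/\log L$ there are rounds $\tau=\tau_0<\tau_1<\cdots$, with $\tau_{n+1}/\tau_n\to\infty$, such that for all $n\ge0$
\begin{equation}\label{law}
\sigma_t[1+(n\bmod k)]\ \ge\ 1-\exp(-400^nL/4)\qquad(\tau_n\le t<\tau_{n+1}).
\end{equation}

(b) If the opponent samples independently from a fixed mixed strategy that is not pure, the same conclusion holds with probability tending to one as $L\to\infty$.

(c) If the opponent always plays $k$, then with probability at least $1-C/\log L$ the bound \eqref{law} holds for $0\le n\le k-1$, with $\tau_{k-1}>\exp(400^{k-2}L/3)$ and $\tau_k=\infty$.
\end{theor}

\begin{proof}
(a) Apply Proposition~\ref{p1} repeatedly, and call a stage successful if its conclusion holds with $\lambda=6$. After $n$ successful stages the filter is a queue at a round $\tau_n$, with depth $L^{(n)}\ge400^nL$. The run condition of Proposition~\ref{p1} then holds again. Since $\tau_n\le e^{L^{(n)}/200}$ and $\tau_{n+1}>e^{L^{(n)}/3}$, it remains to bound the probability that some stage fails.

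Let $Z_n=1/\log L^{(n)}$ if the first $n$ stages succeed, and $Z_n=0$ otherwise. The probability that the first failure is at stage $n+1$ is at most $C\,\mathbb EZ_n$. Now take $\lambda=\gamma\log L^{(n)}$ in Proposition~\ref{p1}, where $\gamma>0$ is a constant so small that the exceptional probability is at most $1/2$. We always have $Z_{n+1}\le Z_n$, and with conditional probability at least $1/2$ we have $Z_{n+1}\le Z_n/(1+\gamma)$. Hence $\mathbb EZ_n$ decreases geometrically, and $\sum_n\mathbb EZ_n\le C/\log L$.

(b) Let $p<1$ be the largest probability of an action. The run condition fails with probability at most $\sum_tp^{\max(e^{L/100},\,t^{1/100})-1}$. This tends to zero by dominated convergence.

(c) Apply Proposition~\ref{p1} $k-1$ times, and then Proposition~\ref{p2}.
\end{proof}

In parts (a) and (b), every action is believed with near certainty on a set of rounds of upper density one, even if it is never played. In part (c), the filter becomes nearly certain of every wrong action before it learns a constant opponent.

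In a game, the opponent may respond to one of these false beliefs and make it true. Fix $0<\eta<1/2$ and consider the reward $V_\beta$ in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}\hline
 &1&2&3\\\hline $U$&$1$&$\beta$&$0$\\\hline $D$&$0$&$0$&$\eta$\\\hline
\end{tabular}\qquad\qquad
\begin{tabular}{|c|c|c|c|}\hline
 &1&2&3\\\hline $U$&$1$&$1$&$0$\\\hline $D$&$1/2$&$1/2$&$1/4$\\\hline
\end{tabular}
\caption{Common rewards. Player 1 selects a row and Player 2 a column. Left: $V_\beta$. Right: the game of Theorem~\ref{th4}.}\label{tab}
\end{table}

\begin{theor}\label{th2}
In the game $V_{1/2}$, let Player 1 have prior mean $(-2L,0,-L)$ and let Player 2 have the uniform prior. For all sufficiently large $L$, the following holds with probability at least $1-C/\log L$. The unique optimum $(U,1)$, with reward $1$, is played in every round up to $e^{L/3}$. The equilibrium $(D,3)$, with reward $\eta$, is played in all sufficiently late rounds.
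\end{theor}

\begin{proof}
Let $\sigma_t$ be Player 1's belief, and let $\pi_t$ be the probability that Player 2 assigns to $D$. The best responses satisfy
\begin{equation}\label{br}
\begin{aligned}
\sigma_t[3]\le1/3&\ \Rightarrow\ s^1_t=U,&\qquad \sigma_t[3]\ge1-\eta/4&\ \Rightarrow\ s^1_t=D,\\
\pi_t\le1/2&\ \Rightarrow\ s^2_t\ne3,& \pi_t\ge1-\eta/4&\ \Rightarrow\ s^2_t=3.
\end{aligned}
\end{equation}
While Player 1 plays $U$, we have $\pi_t\le1/2$ and Player 2 plays $1$. Player 1's filter starts as a queue with order $(2,3,1)$. By Proposition~\ref{p1}, the players play $(U,1)$ until a round $\tau'>e^{L/3}$. With the stated probability, the filter at $\tau'$ is a queue with leader $3$ and some depth $L'$.

The definition of a queue gives $e^{L'/3}\ge(\tau')^{66}$. By Proposition~\ref{p2}, Player 1 plays $D$ from round $\tau'$ to round $e^{L'/3}$, whatever Player 2 does. Proposition~\ref{p3} gives $\pi_{\tau'}\ge1/(C\tau')$. By \eqref{two}, the log-odds of $\pi_t$ then increase by at least $\kappa\eta^2/\tau'$ per round until $\pi_t\ge1-\eta/4$. For large $\tau'$ this happens before round $(\tau')^2$.

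From then on Player 2 plays $3$ as long as Player 1 has kept to $D$, by \eqref{two}. Player 1 plays $D$ as long as Player 2 has kept to $3$, by Proposition~\ref{p2}. Induction on the round completes the proof.
\end{proof}

The special prior can be removed. We add a third player with actions $s^3\in\{0,1\}$, who will always play $0$. The slowly changing belief about this player makes Player 2 try action $2$ for a while and then return to action $1$. For $0<\delta<1/2$, define the common reward
\begin{equation}\label{game}
u(s)=V_1(s^1,s^2)-\frac\eta5\,s^3+\frac\eta{10}\,\mathbf 1_{\{s^2=2\}}\big(\delta-\mathbf 1_{\{s^1=D\}}\big)\Big(s^3-\frac\delta2\Big).
\end{equation}
All rewards lie in $[-\eta,1]$. The unique optimum is $(U,1,0)$, with reward $1$, and $(D,3,0)$ is a strict equilibrium with reward $\eta$.

\begin{theor}\label{th3}
In the game \eqref{game} with uniform priors, classic and EKF fictitious play both start at $(U,1,0)$. Classic fictitious play plays $(U,1,0)$ in all sufficiently late rounds. With probability tending to one as $\delta\to0$, EKF fictitious play plays $(D,3,0)$ in all sufficiently late rounds.
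\end{theor}

\begin{proof}
Action $0$ is strictly dominant for Player 3. Define $\sigma_t$ and $\pi_t$ as before, and let $\pi'_t$ be the probability that Player 2 assigns to $s^3=1$. The last term of \eqref{game} has absolute value at most $\eta/10$, so \eqref{br} still holds. Player 2's expected gain from playing $2$ rather than $1$ is
\begin{equation}\label{gain}
\frac\eta{10}\,(\delta-\pi_t)\Big(\pi'_t-\frac\delta2\Big).
\end{equation}
Thus both algorithms start at $(U,1,0)$.

Under classic fictitious play, the belief in an unplayed action only falls. By \eqref{br} and induction, neither $D$ nor $3$ is ever played. Then $\pi_t,\pi'_t\to0$, so \eqref{gain} is eventually negative. This proves the claim for classic fictitious play.

For EKF fictitious play, consider an auxiliary process with the same noise in which Player 1 is forced to play $U$. By Proposition~\ref{p3}, $\pi_t$ and $\pi'_t$ decrease and are asymptotic to $\alpha_2/t$. By \eqref{two} their laws have no atoms for $t\ge2$, so almost surely \eqref{gain} never vanishes. Let $\tau$ be the first round with $\pi_t<\delta$, and let $\hat\tau$ be the first with $\pi'_t<\delta/2$. Then $\tau\ge1/(C\delta)$, and $3\tau/2\le\hat\tau\le3\tau$ with probability tending to one. On this event Player 2 plays $1$ before $\tau$, plays $2$ in $[\tau,\hat\tau)$, and plays $1$ afterwards.

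By Proposition~\ref{p4}, with probability tending to one, Player 1's filter for Player 2 becomes a queue with order $(2,3,1)$ shortly after $\tau$. Its depth $L$ satisfies $e^{L/100}\ge\tau^2>\hat\tau$, so the rest of the run of action $2$ is short enough for Proposition~\ref{p1}. Hence, with probability tending to one, the filter is a queue with leader $3$ at a later round $\tau'$, and $\sigma_t[3]\le1/3$ for all $t<\tau'$.

By \eqref{br}, the real process agrees with the auxiliary one before $\tau'$. The last two paragraphs of the proof of Theorem~\ref{th2} now apply without change.
\end{proof}

Finally, if the opponent never confirms a false belief, the rotation can prevent convergence. In the right-hand game of Table~\ref{tab}, action $3$ is strictly dominated, and after its removal $D$ is strictly dominated. In every Nash equilibrium Player 1 plays $U$.

\begin{theor}\label{th4}
In this game let Player 2 break ties by independent fair coins. With uniform priors, there is positive probability that Player 1 plays $D$ on a set of rounds of upper density one, although action $3$ is never played. If Player 1's prior mean is $(-2L,0,-L)$, the probability tends to one as $L\to\infty$.
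\end{theor}

\begin{proof}
Whatever Player 2 believes, her actions are independent and uniform on $\{1,2\}$. Player 1 plays $D$ whenever $\sigma_t[3]>2/3$. The second claim therefore follows from Theorem~\ref{th1}(b), because $\tau_{n+1}/\tau_n\to\infty$.

For the first claim, fix a large $n$. Condition on the event, of positive probability, that Player 2 plays $1$ before round $n$ and plays $2$ throughout $[n,n+\log n]$. With conditional probability close to one, Proposition~\ref{p4} gives a queue whose depth satisfies $e^{L/100}\ge n^2$. The prescribed rounds lengthen only one later run, by at most $1+\log n$. So the run condition of Theorem~\ref{th1}(a) also holds with probability close to one, by the estimate in part (b). The claim follows.
\end{proof}

\section{Conclusion}\label{concl}
Under Assumption~\ref{as}, the restriction to two actions in \cite{s13} cannot be dropped. If one player has a third action, beliefs need not move towards the observed action, strict equilibria need not be absorbing, and play need not converge in a potential game. The limiting reward can also be an arbitrarily small fraction of that of classic fictitious play, from the same uniform priors. No choice of $q$, or of a noise law satisfying Assumption~\ref{as}, prevents this.

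The results concern the exact recursion over very long horizons, so they do not contradict the short simulations of \cite{s13}. They do not cover untruncated Gaussian noise, under which $r_t$ can be negative. Nor do they cover the variant in \cite{sav}, which takes $r_t=1/t$ and perturbs the process covariance. Theorem~\ref{th4} uses ties, and we have not determined when the algorithm reaches some equilibrium in generic games with many actions.

\appendix
\section{Two tools}\label{ap0}
Fix an action $j$ and put $\varepsilon_t=1-\sigma_t[j]$. From
\[
H_t=\sum_{a<b}\sigma_t[a]\sigma_t[b](e_a-e_b)(e_a-e_b)^T
\]
we get $\|H_t\|\le\operatorname{tr}H_t\le2\varepsilon_t$ and $H_t=\sum_{l\ne j}\sigma_t[l](e_l-e_j)(e_l-e_j)^T+O(\varepsilon_t^2)$. Also $e_{z_t}-\sigma_t=e_{z_t}-e_j+O(\varepsilon_t)$ and $(H_tP_tH_t+r_tI)^{-1}=c_tI+O(t\varepsilon_t^2)$.

For $l\ne j$ define $w_t[l]=(e_l-e_j)^T(e_{z_t}-e_j)$. This equals $0$ if $z_t=j$, equals $2$ if $z_t=l$, and equals $1$ otherwise. Substitution in \eqref{ekf} gives
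\begin{align}
m_{t+1}-m_t&=c_tP_t\sum_{l\ne j}w_t[l]\sigma_t[l](e_l-e_j)+O(t\varepsilon_t^2+t^2\varepsilon_t^3),\label{dm}\\
P_{t+1}-P_t&=qI+O(t^2\varepsilon_t^2).\label{dp}
\end{align}

The next lemma says that an accelerating sequence is unlikely to land just above a high threshold.

\begin{lemma}\label{gap}
Let $v_n>0$, $A_n$ and $c^{(n)}$ be random sequences. Suppose $v_1,\dots,v_n$ and $A_n$ are determined before $c^{(n)}$ is drawn, and that $c^{(n)}$ then has the law of $1/r_t$. Let $v_1<M$, and let $N$ be the first index with $v_N\ge M$. Suppose that for all $n<N$
\[
v_n/K\le A_n\le Kv_n,\qquad |\log(v_{n+1}/v_n)-c^{(n)}A_n|\le1 .
\]
Then for large $M$ and all $\lambda\ge1$,
\[
\Pr(N<\infty,\ v_N\le e^\lambda M)\le C\lambda/\log M .
\]
Here the constants may also depend on $K$.
\end{lemma}

\begin{proof}
If $N<\infty$, then $\log M\le\log v_{N-1}+c_+Kv_{N-1}+1$, so $v_{N-1}\ge\kappa\log M$. Call $n<N$ critical if $v_n\ge\kappa\log M$. If $n$ is critical, then $v_{n+1}\ge M^{\kappa'}$ for a constant $\kappa'>0$. If also $n+1<N$, then $v_{n+2}\ge M$. So there are at most two critical indices, and each is recognised before its $c^{(n)}$ is drawn.

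At a critical index, the event $M\le v_{n+1}\le e^\lambda M$ confines $c^{(n)}$ to an interval that is known in advance. Its length is $(\lambda+2)/A_n=O(\lambda/\log M)$. Since $1/r_t$ has a bounded density, the lemma follows.
\end{proof}

\section{Proof of Proposition \ref{p1}}\label{ap1}
Use \eqref{dm} and \eqref{dp} with $j=1$. Put $W=e^{L/100}$ and $t_*=\lceil e^{L/3}\rceil$. All $o(1)$ terms tend to zero as $L\to\infty$, uniformly in the actions and the noise.

\medskip\noindent\textbf{Step 1: the covariance grows.}
While $\|m_t-m_\tau\|_\infty\le1$ we have $\varepsilon_t=O(e^{-L})$. Summing \eqref{dm} and \eqref{dp} therefore shows that, for any actions of the opponent,
\begin{equation}\label{sleep}
m_t=m_\tau+O(e^{-L/3})\quad(\tau\le t\le t_*),\qquad P_{t_*}=qt_*I+O(\tau).
\end{equation}

\medskip\noindent\textbf{Step 2: only the first two propensities move appreciably.}
Call a round $t\ge t_*$ \emph{active} if $z_t\ne1$. For $l\ge2$ put
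\[
y_t=t\sigma_t[2],\qquad d_t[l]=q\,c_t\,w_t[l]\,t\,\sigma_t[l]\ge0,\qquad X_t[l]=\sum_{t_*\le i<t}d_i[l].
\]
Let $M=L/(400kqc_+)$, and let $T$ be the first active round with $y_T\ge M$. We prove by induction that, for $t_*\le t\le T$ and $l\ge3$,
\begin{equation}\label{ind}
X_t[l]\le\frac1{2k},\quad \sigma_t[l]\le\sigma_t[2],\quad y_t\le W,\quad \sum_{i=t_*}^ty_i\le W^3,\quad t\le e^{0.6L}.
\end{equation}
This holds at $t_*$ by \eqref{sleep}. Suppose it holds up to some $t\le T$.

For $t_*\le i\le t$ we have $\varepsilon_i\le ky_i/i\le kW/t_*$, and \eqref{dp} gives $P_i=qiI+O(W^4)$. Then \eqref{dm} becomes
\[
m_{i+1}-m_i=\sum_{l\ge2}d_i[l](e_l-e_1)+O(W^4y_i/t_*).
\]
The errors sum to $O(W^7/t_*)=o(1)$. Hence
\begin{equation}\label{rep}
m_i=m_\tau+\sum_{l\ge2}X_i[l](e_l-e_1)+o(1)\qquad(t_*\le i\le t+1).
\end{equation}
Since $m_t[2]<m_t[1]$, this gives $X_t[2]\le L$ and $X_{t+1}[2]\le L+O(W)$.

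For $l\ge3$ and $i\le t$, \eqref{rep} gives $\sigma_i[l]\le e^{-G-X_i[2]}\sigma_i[2]$. As $w_i[l]\le2w_i[2]$,
\[
X_{t+1}[l]\le2e^{-G}\sum_{i=t_*}^te^{-X_i[2]}d_i[2].
\]
The terms with $y_i\le1$ have $d_i[2]\le2qc_+$, so their sum is at most $e^{2qc_+}\int_0^\infty e^{-x}dx$. If $y_i>1$, then $1<e^{0.6L}e^{-L+2X_i[2]+1}$, so $e^{-X_i[2]}\le2e^{-L/5}$. These terms sum to at most $2e^{-L/5}(L+O(W))=o(1)$. By the choice of $G$,
\begin{equation}\label{others}
X_{t+1}[l]\le1/(2k)\qquad(l\ge3).
\end{equation}
Together with \eqref{rep}, this gives the first two bounds of \eqref{ind} at $t+1$. For the other three we assume $t<T$.

\emph{The bound on $y_{t+1}$.} If $[t_*,t]$ contains no active round, then $t\le t_*+W$ and $y_{t+1}=o(1)$. Otherwise let $i$ be its last active round. Then $y_i<M$ and $t-i\le W$. By \eqref{rep},
\[
y_{t+1}\le2y_i\exp(2kqc_+y_i)\le2Me^{L/200}\le W .
\]

\emph{The bound on the sum.} Over the active rounds up to $t$, the $y_i$ sum to at most $CX_{t+1}[2]\le C(L+M)=O(L)$. An inactive round $i$ whose next active round is $i'\le t$ has $y_i\le2y_{i'}$, and each $i'$ accounts for at most $W$ such rounds. At most $W+1$ further rounds remain up to $t+1$, each with $y_i\le W$. The total is $O(WL+W^2)\le W^3$.

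\emph{The bound on time.} We may assume $t\ge2t_*$. By \eqref{rep}, $\sigma_i[2]\ge e^{-L}/2$ for $i\le t$. There are at least $\kappa t/W$ active rounds in $[t/2,t)$, so
\[
L\ge X_t[2]\ge\kappa t^2e^{-L}/W .
\]
Thus $t+1\le e^{0.6L}$.

The induction is complete. In particular $T\le e^{0.6L}$, and \eqref{rep} and \eqref{others} hold with $t=T$. Set $\tau'=T+1$. By \eqref{sleep} and \eqref{ind}, $\varepsilon_t\le kW/t_*\le e^{-L/4}$ for $\tau\le t<\tau'$.

\medskip\noindent\textbf{Step 3: the last step overshoots.}
For consecutive active rounds $i<i'\le T$, \eqref{rep} gives $\log(y_{i'}/y_i)=c_iA_i+o(1)$, where
\[
A_i=qi\Big(2w_i[2]\sigma_i[2]+\sum_{l\ge3}w_i[l]\sigma_i[l]\Big)\in[2qy_i,\,2kqy_i].
\]
The number $A_i$ is known before $c_i$ is drawn. Lemma~\ref{gap} therefore applies to the values of $y$ at the active rounds. Put $X=X_{\tau'}[2]\ge qc_-y_T$. Since $M\asymp L$, we obtain $X\ge e^\lambda L$ with probability at least $1-C\lambda/\log L$.

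By \eqref{rep} and \eqref{others}, $m_{\tau'}$ differs from $m_\tau+X(e_2-e_1)$ by at most $1$ in each coordinate. If $X\ge e^\lambda L$, the gaps in the order $(2,\dots,k,1)$ satisfy
\begin{align*}
g'_1&\ge X,\\
g'_i&\ge g_{i+1}-2\ge G+2i\qquad(2\le i\le k-2),\\
g'_{k-1}&\ge X-10L-2\ge G+2k .
\end{align*}
Their sum is at most $2X$, and $\tau'\le e^L\le e^{g'_1/200}$. So the filter is a queue of depth at least $e^\lambda L$.\qed

\section{Proof of Proposition \ref{p2}}\label{ap2}
Up to round $t_*$ the claim follows from \eqref{sleep}. Put $\rho_t=e_j-\sigma_t$ and $f_t=|\rho_t|^2\in[\varepsilon_t^2,2\varepsilon_t^2]$. We choose a small constant $\kappa_0$ below and set $\Lambda=32/(c_-\kappa_0)$. We show that the conditions
\begin{equation}\label{inv}
P_t\succeq\Lambda I,\qquad tf_t\le\kappa_0,\qquad f_t\le f_{t_*}=O(e^{-2L})
\end{equation}
are preserved when $j$ is observed. They hold at $t_*$ by \eqref{sleep}, and they imply the proposition.

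Drop the subscript $t$, and put $\tilde P=(P^{-1}+cH^2)^{-1}$ and $b=H\rho$. By the matrix inversion lemma, \eqref{ekf} reads
\[
\Delta:=m_{t+1}-m_t=c\tilde Pb,\qquad P_{t+1}=\tilde P+qI .
\]
We have $|\Delta|\le Ctf\le1$ if $\kappa_0$ is small. On the segment from $m_t$ to $m_{t+1}$, the second derivatives of the belief are then $O(\varepsilon)$. Hence $\rho_{t+1}=\rho-H\Delta+O(\varepsilon|\Delta|^2)$ and
\[
f_{t+1}=f-2b^T\Delta+O(f|\Delta|^2).
\]
Also $|\Delta|^2\le c\|\tilde P\|\,b^T\Delta\le Ct\,b^T\Delta$. So for a sufficiently small $\kappa_0$, which does not depend on $\Lambda$, we get $f_{t+1}\le f-b^T\Delta$.

Next,
\[
b[j]=\sigma[j]\sum_{l\ne j}\sigma[l](\varepsilon+\sigma[l])\ge f/4 .
\]
The least eigenvalue of $\tilde P$ is at least $(1/\Lambda+4c_+f)^{-1}$, which exceeds both $\Lambda/2$ and $\Lambda-q$ when $L_0$ is large. Thus $P_{t+1}\succeq\Lambda I$ and
\[
f_{t+1}\le f-c_-\Lambda f^2/32=f-f^2/\kappa_0 .
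\]
It follows that $1/f_{t+1}\ge1/f+1/\kappa_0\ge(t+1)/\kappa_0$. This proves \eqref{inv} at $t+1$.\qed

\section{Proof of Proposition \ref{p3}}\label{ap3}
By symmetry, the actions other than $1$ have equal probability. Put
\[
R_t=\frac{\sigma_t[1]}{\pi_t},\qquad\phi=e_1-\frac1{k-1}\sum_{l\ge2}e_l .
\]
Then $\pi_t=1/(R_t+k-1)$ and $e_1-\sigma_t=(k-1)\pi_t\phi$. The vector $\phi$ is an eigenvector of $H_t$, with eigenvalue $h_t=kR_t/(R_t+k-1)^2$. By induction it is also an eigenvector of $P_t$; call the eigenvalue $p_t$. With $\xi_t=c_th_t^2p_t$, the recursion \eqref{ekf} becomes
\[
p_{t+1}=\frac{p_t}{1+\xi_t}+q,\qquad R_{t+1}=R_t\exp\frac{\xi_t}{(1+\xi_t)\sigma_t[1]} .
\]
So $R_t$ increases strictly from $1$. It tends to infinity, since otherwise $\xi_t$ would be bounded away from zero.

Let $y_t=p_t/R_t$. Then $\xi_t\asymp y_t/R_t$ and
\[
y_{t+1}\le y_t-\tfrac12\min(y_t,\,y_t\xi_t)+q/R_t .
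\]
Thus $y_t$ cannot increase when it exceeds a suitable constant, and it never increases by more than $q$. Therefore $y_t\le C$, and expanding the recursion gives
\begin{align*}
R_{t+1}&=R_t+c_tk^2y_t+O(R_t^{-1}),\\
y_{t+1}&=y_t+\frac{q-2c_tk^2y_t^2}{R_t}+O(R_t^{-2}).
\end{align*}
The first equation gives $R_t\le Ct$, so $\pi_t\ge1/(Ct)$. By the second, for large $t$ the sequence $y_t$ increases whenever it is small, and its steps tend to zero. Hence $\liminf y_t>0$ and $\liminf R_t/t>0$.

Put $\bar c=\mathbb Ec_t$ and $y_*=\sqrt{q/(2\bar ck^2)}$, and let $F_t=(y_t-y_*)^2$. Then
\[
\mathbb E[F_{t+1}\mid\text{past}]\le F_t-\kappa F_t/R_t+CR_t^{-2}.
\]
We use the Robbins--Siegmund theorem \cite{rs}. If nonnegative adapted sequences satisfy $\mathbb E[F_{t+1}\mid\text{past}]\le F_t-a_t+b_t$ and $\sum b_t<\infty$ almost surely, then almost surely $F_t$ converges and $\sum a_t<\infty$. Here $\sum R_t^{-2}<\infty$ and $\sum R_t^{-1}=\infty$, so $y_t\to y_*$. The strong law of large numbers now gives, almost surely,
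\begin{equation}\label{lim}
R_t/t\to\bar ck^2y_*=:1/\alpha_k,\qquad p_t/t\to\bar ck^2y_*^2=q/2 .
\end{equation}
The first limit proves the proposition.\qed

\section{Proof of Proposition \ref{p4}}\label{ap4}
While the opponent plays $1$, the vector $\psi=(0,1,-1)^T$ is also a common eigenvector of $H_t$ and $P_t$. Its eigenvalue for $H_t$ is $\pi_t\le h_t$. Its eigenvalue $\tilde p_t$ for $P_t$ obeys $\tilde p_{t+1}=\tilde p_t/(1+c_t\pi_t^2\tilde p_t)+q$. Hence $p_t\le\tilde p_t\le1+qt$. The convergence in \eqref{lim} is almost sure. So with probability tending to one, uniformly in $\tau\ge n$,
\[
\alpha_3/2\le\tau\pi_\tau\le2\alpha_3,\qquad 0.49\,q\tau\le p_\tau\le\tilde p_\tau\le1.01\,q\tau .
\]
Condition on such a history at $\tau$. Since $e_2-e_1=-\phi+\psi/2$ and $e_3-e_1=-\phi-\psi/2$, both differences have variance $B$ under $P_\tau$, and their covariance is $\theta B$, where
\[
B=\frac{3p_\tau+\tilde p_\tau}2\asymp\tau,\qquad\theta=\frac{3p_\tau-\tilde p_\tau}{3p_\tau+\tilde p_\tau}\in\Big[\frac16,\frac12\Big].
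\]

Put $x_t[l]=m_t[l]-m_t[1]$ and $v_t=\tau\sigma_t[2]$. Let $M=\gamma\log\tau$ for a small constant $\gamma>0$, and let $T$ be the first round $t\ge\tau$ with $v_t\ge M$. We claim that for $\tau\le t\le T$
\begin{equation}\label{ind2}
t+1\le\tau+\log\tau,\qquad\alpha_3/2\le v_t\le\tau^{1/10},\qquad\sigma_t[3]\le\sigma_t[2].
\end{equation}
This holds at $\tau$. If it holds up to $t$, then \eqref{dp} gives $P_t=P_\tau+O(\tau^{3/10})$, and \eqref{dm} gives
\begin{align*}
x_{t+1}[2]-x_t[2]&=c_tB\,(2\sigma_t[2]+\theta\sigma_t[3])+O(v_t\tau^{-7/10}),\\
x_{t+1}[3]-x_t[3]&=c_tB\,(2\theta\sigma_t[2]+\sigma_t[3])+O(v_t\tau^{-7/10}).
\end{align*}
Both main terms are of order $v_t$. The ratio of the second to the first lies in $[\theta,(2\theta+1)/(2+\theta)]\subset[1/6,4/5]$. So for large $\tau$
\begin{equation}\label{ratio}
\frac17\le\frac{x_{t+1}[3]-x_t[3]}{x_{t+1}[2]-x_t[2]}\le\frac56 ,
\end{equation}
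and in particular $\sigma_{t+1}[3]\le\sigma_{t+1}[2]$.

If $t<T$, then $v_{t+1}\le2Me^{CM}\le\tau^{1/10}$ for small $\gamma$, and
\[
\log(v_{t+1}/v_t)=c_tA_t+o(1),\qquad A_t=B(2\sigma_t[2]+\theta\sigma_t[3])\asymp v_t .
\]
So $v_t$ grows by at least a fixed factor greater than one in each round, and reaches $M$ within $O(\log\log\tau)$ rounds. This proves \eqref{ind2}. It also shows that $\sigma_t[3]\le1/3$ up to $T$; before $\tau$ this follows from Proposition~\ref{p3}.

Set $\tau'=T+1$ and $X=x_{\tau'}[2]-x_\tau[2]\ge\kappa v_T$. Apply Lemma~\ref{gap} with $\lambda=\sqrt{\log M}$. With probability tending to one, $v_T\ge e^\lambda M$, and then
\[
x_\tau[2]=x_\tau[3]=-\log\tau+O(1)=o(X).
\]
Summing \eqref{ratio} over the rounds, the gaps in the order $(2,3,1)$ satisfy $g_1\ge X/6$, $g_2\ge X/8$ and $g_1+g_2\le X$. Since $X/\log\tau\to\infty$, also $\tau'\le e^{g_1/200}$. The filter at $\tau'$ is therefore a queue.\qed

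\end{document}
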